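# Optimal Generalization for Randomly Weighted Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems ask for a root of a $d$-dimensional equation defined by an expectation. Two-point testing limits the attainable accuracy through a Hellinger modulus of continuity. Finite-sample guarantees of this local kind in several dimensions have relied on smoothness, curvature or special structure. We obtain them from a count of solutions alone. Give each observation an independent weight, uniform on $[1,2]$, and solve the weighted equation once. Suppose weighted equations have at most $K$ regular solutions. With probability $1-\delta$, the output exactly solves the population equation of a distribution within squared Hellinger distance $O((d+\log(K/\delta))/n)$ of the truth. The same holds with $K=1$ for discontinuous and set-valued monotone equations, including saddle points, monotone games and learning under expectation constraints. Any fixed bounded measurable statistic also satisfies a Bernstein inequality at the output with this complexity. The dependence on $d$, $n$ and $\delta$ is optimal, and unit weights fail already in two dimensions.

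## 1 Introduction

Risk minimizers, constrained optima, equilibria and fixed points all solve an equation $\mathbb E_P\psi(w,Z)=0$. With $n$ observations, $P$ cannot be distinguished from distributions at squared Hellinger distance of order $1/n$. The movement of the solution over that neighborhood is therefore a lower bound for each instance. We ask whether one procedure attains this benchmark in several dimensions, and how much the neighborhood must grow.

The usual analysis shows that the empirical equation approximates the population equation uniformly. That route is closed, because uniform laws fail even for subgradients of Lipschitz convex losses in fixed dimension [1]. Equilibrium problems add a second difficulty. They have no objective whose values could be compared.

We instead compare the density of the fitted root with root densities computed from half of the data. Each of the latter has total mass at most $K$, and the omitted half acts as a holdout. The comparison must preserve a Jacobian determinant whose terms can cancel. We show that it costs only $e^{O(d)}$.

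We make three contributions.

1. **Generalization from a count of solutions.** We prove an exponential inequality for arbitrary measurable statistics at randomly weighted roots. Its complexity is $d+\log K$, with no Lipschitz constant, covering number or logarithm of $n$.
2. **Attainment of the Hellinger modulus.** The root is exact for a distribution within the optimal radius. When $\log(1/\delta)\ge d+\log K$, that radius matches the two-point bound at every instance up to a universal constant.
3. **Equations without an objective.** The results cover monotone inclusions, contractions and critical points of nonconvex losses. They rest on a sparsification lemma for arbitrary homogeneous polynomials on sections of an orthant.

## 2 Related Work

**Local optimality.** Donoho and Liu relate minimax rates to the Hellinger modulus [2]. Compton and Valiant study when its finite-sample version is attainable for a location parameter [3]. Zhu et al. measure a stochastic convex problem by its hardest local alternative and nearly match that benchmark in one dimension, using a noisy gradient oracle [4]. Khamaru notes that the extension of such results to higher dimension is unclear [5]. Asymptotic local optimality is known under smooth or active-manifold structure [6, 7]. Finite-sample guarantees cover smooth strongly convex problems and linear objectives [5, 8, 9]. We settle the sample-based Hellinger version of the question without these structures.

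**Random weights and uniform convergence.** Random weighting of estimating equations is an established bootstrap method, usually analyzed asymptotically [10, 11]. We use a single weighted root as the estimator. Feldman shows that empirical minimizers of convex losses can overfit [12], and Tian and Royset disprove uniform laws for subdifferentials [1]. Our example with unit weights adapts Feldman's construction.

**Compression and data-dependent priors.** Treating the points outside a small subsample as a holdout goes back to sample compression [13]. Bousquet et al. use $O(d)$ blocks to remove a logarithm for stable compression schemes [14]. Our roots depend on every observation, so we compare densities, as in analyses with data-dependent priors [15]. We also use the Kac–Rice method [16], the union of a volume sample with an independent sample [17], and Remez-type extrapolation [18].

## 3 Stochastic Equations and Their Roots

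Let $Z_1,\dots,Z_n$ be iid from $P$ on a standard Borel space $\mathcal Z$. Independently draw $\xi_1,\dots,\xi_n$ uniformly from $[1,2]$, and put
$$\Psi(w)=\sum_{i=1}^n\xi_i\psi(w,Z_i).$$
We work under either of two conditions.

**(S) Finite multiplicity.** The set $W\subset\mathbb R^d$ is open, and $\psi:W\times\mathcal Z\to\mathbb R^d$ is measurable and $C^1$ in $w$. A solution is *regular* if the Jacobian there is invertible. For every finite list of points $z_i$, coefficients $a_i\ge0$ and $v\in\mathbb R^d$, the equation $\sum_i a_i\psi(w,z_i)=v$ has at most $K$ regular solutions. Let $\mathcal R$ be the set of regular roots of $\Psi$.

**(M) Monotonicity.** Each $\psi(\cdot,z)$ is a maximal monotone operator on $W=\mathbb R^d$, possibly set-valued, with resolvents measurable in $z$. The sum $\Psi$ is almost surely maximal monotone. Let $\mathcal R$ consist of its least-norm zero, if it has a zero, and set $K=1$.

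Neither condition bounds $\psi$ or its derivatives. All conclusions concern the roots that exist.

We say that $w$ *solves* a distribution $Q$ if some $Q$-integrable selection $v(z)\in\psi(w,z)$ has mean zero under $Q$. Write
$$h^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad r=\frac{d+\log(K/\delta)}n .$$
The empirical measure is $P_n$, and $\mu$ is the law of $(Z_1,\xi_1)$. The letter $C$ denotes universal constants that may change between lines.

## 4 Roots with Uniform Weights

A *test* is a function
$$\phi(w,z,\xi)=\frac{\chi(w,z,\xi)}{\int\chi(w,\cdot)\,d\mu},$$
where $\chi$ is measurable with values in $[1/2,3/2]$. It may depend on $P$. Set $\phi_i(w)=\phi(w,Z_i,\xi_i)$ and
$$\Theta(w)=\prod_{i=1}^n\frac{2\phi_i(w)}{1+\phi_i(w)}.$$

### 4.1 Validity at a fitted root

At a fixed $w$, the product of the $\phi_i(w)$ has mean one. Replacing each factor by its harmonic mean with one allows evaluation at a root fitted to the same data.

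**Theorem 1.** *Under (S) or (M), every test satisfies*
$$\mathbb E\sum_{w\in\mathcal R}\Theta(w)\le Ke^{Cd}.\tag{1}$$

Appendix A contains the proof.

**Where the factor $e^{Cd}$ arises.** The proof assigns the observations to $O(d)$ random blocks, which the estimator never sees. It then deletes half of the blocks and reweights the others so that $w$ remains a root. The choice of blocks and the loss in the Jacobian determinant each cost $e^{O(d)}$. The harmonic mean pays for passing from the deleted half back to the whole sample.

### 4.2 Generalization of arbitrary statistics

If $\phi=1+x$ with $|x|\le1/2$, then
$$\log\frac{2\phi}{1+\phi}=\log(1+x)-\log(1+x/2)\ge \frac x2-x^2.\tag{2}$$

**Corollary 2.** *Fix any measurable $f:W\times\mathcal Z\to[0,1]$, and let $V(w)=\operatorname{Var}_Pf(w,Z)$. With probability at least $1-\delta$, every $w\in\mathcal R$ satisfies*
$$|P_nf(w,\cdot)-Pf(w,\cdot)|\le C\big(\sqrt{V(w)r}+r\big).$$

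*Proof.* Let $x(w,z)$ have $P$-mean zero for each $w$, with $|x|\le1/2$. By (1), (2) and Markov's inequality, $P_nx\le2P_nx^2+Cr$ at all roots, except with probability $\delta/3$.

Put $X=f-Pf$. The choice $x=(X^2-V)/8$ has $x^2\le(X^2+V)/64$, and gives $3P_nX^2\le5V+Cr$. The two choices $x=\pm\lambda X$ with $\lambda(w)=\frac12\sqrt{r/(V+r)}$ then give
$$|P_nX|\le2\lambda P_nX^2+Cr/\lambda\le C\sqrt{r(V+r)}.\qquad\square$$

The statistic need not be related to $\psi$. It can be the error of any fixed procedure applied to the root, even when the resulting class has infinite VC dimension.

## 5 From Generalization to Local Optimality

### 5.1 Exact solutions for nearby distributions

Because tests are arbitrary, one of them can witness the entire change in the distribution of an observation after conditioning on the output.

**Theorem 3.** *Assume (S) or (M), and let $\hat w$ be any measurable choice from $\mathcal R$. With probability at least $1-\delta$, either $\mathcal R$ is empty or $\hat w$ solves a distribution $Q$ with*
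$$h^2(P,Q)\le C\,\frac{d+\log(K/\delta)}n .$$

*Proof.* Let $I$ be an independent uniform index, and let $R_w$ be the conditional law of $(Z_I,\xi_I)$ given $\hat w=w$. Choose a jointly measurable version of
$$t=\frac{d(R_w-\mu)}{d(R_w+\mu)},\qquad\text{and set}\qquad \Delta(w)=\int t^2\,d(R_w+\mu)\le2.$$
The means of $t$ under $R_w$ and $\mu$ are $\Delta/2$ and $-\Delta/2$. Hence $x=(t+\Delta/2)/10$ satisfies
$$|x|\le\tfrac15,\qquad \mathbb E_\mu x=0,\qquad \mathbb E_{R_w}x=\tfrac{\Delta}{10},\qquad \mathbb E_{R_w}x^2\le\tfrac{\Delta}{40}.$$
Apply Theorem 1 to $\phi=1+x$. Conditional Jensen's inequality and (2) give
$$\mathbb E\big[\mathbf 1\{\mathcal R\ne\emptyset\}\,e^{n\Delta(\hat w)/40}\big]\le Ke^{Cd}.$$
Thus $\Delta(\hat w)\le Cr$ outside an event of probability $\delta$. Also $h^2(R_w,\mu)\le\Delta/2$.

Reweight both laws by $\xi$ and normalize. Reweighting increases the $L^2$ distance between root densities by at most a factor $\sqrt2$. Normalization is a projection onto the unit ball and cannot increase it. The $z$-marginal obtained from $\mu$ is $P$. Call the other marginal $Q_w$. Then $h^2(P,Q_w)\le\Delta(w)$.

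Let $(v_i)$ be the least-norm tuple with $v_i\in\psi(\hat w,Z_i)$ and $\sum_i\xi_iv_i=0$. Condition on $\hat w=w$. If $v_I$ is integrable, then
$$v(z)=\frac{\mathbb E[\xi_Iv_I\mid Z_I=z]}{\mathbb E[\xi_I\mid Z_I=z]}$$
belongs to the closed convex set $\psi(w,z)$ and has mean zero under $Q_w$. Otherwise, condition also on $\sum_i|v_i|\le N$. The same construction gives distributions solved by $w$ that converge to $Q_w$ in total variation as $N\to\infty$. Enlarging $C$ completes the proof. $\square$

### 5.2 The two-point benchmark

Suppose each $Q$ has at most one solution $w_Q$, and that $w_P$ exists. For a measurable pseudometric $\varrho$, define
$$\Omega_P(t)=\sup\{\varrho(w_Q,w_P):h^2(P,Q)\le t\}.$$

**Corollary 4.** *With probability at least $1-\delta$, the root $\hat w$, when it exists, satisfies $\varrho(\hat w,w_P)\le\Omega_P(Cr)$ for all $\varrho$ simultaneously.*

*Conversely, suppose $t=\log(1/(4\delta))/(4n)\in(0,1/2]$ and $\gamma<\Omega_P(t)/2$. There is a distribution $Q$ such that every estimator has error above $\gamma$ with probability at least $\delta$ under $P$ or under $Q$.*

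*Proof.* The first statement follows from Theorem 3. The second is Le Cam's argument. Choose $Q$ with $h^2(P,Q)\le t$ and $\varrho(w_Q,w_P)>2\gamma$. An estimator yields a test between $P^n$ and $Q^n$, whose two error probabilities sum to at least $\frac12(1-t)^{2n}\ge\frac12e^{-4nt}=2\delta$. $\square$

For $\delta\le\min\{1/16,e^{-d}/K\}$, the two radii agree up to a universal constant. The estimator uses no knowledge of $P$, $\varrho$ or $\delta$.

**Sharpness of the radius.** Let $\mathcal Z$ consist of zero and the standard basis of $\mathbb R^d$, and take $\psi(w,z)=w-z$. A solution determines its distribution, so Theorem 3 estimates a distribution on $d+1$ points. Total variation error $\epsilon$ in that problem requires $\Omega((d+\log(1/\delta))/\epsilon^2)$ observations [19]. Since total variation is at most $\sqrt2h$, no estimator improves the order of the radius for $K=1$. In particular, the two-point radius itself is unattainable in general, and the term $d/n$ is the necessary correction.

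The term $\log K$ is needed in Corollary 2. Take $\psi=\sin(\pi w)$ on $(1/2,K+1/2)$, with $Z$ uniform on $\{0,1\}^K$ and $f(j,z)=z_j$.

**The weights cannot be omitted.** Convexity and uniqueness do not suffice for the ordinary empirical root.

**Proposition 5.** *For every $n$, there are a distribution $P$ and $2$-Lipschitz convex losses on the unit disc with the following property. The unweighted empirical minimizer is always unique and solves no $Q$ with $h^2(P,Q)\le1/10$.*

Appendix A.5 gives the construction.

## 6 Learning with Weighted Roots

**Monotone games and variational inequalities.** Let $\psi=F+N$, where $N$ is the normal cone of a compact convex set and each $F(\cdot,z)$ is maximal monotone with full domain. Suppose all values of $F$ on that set have norm at most $G$, in any fixed norm. A root exists. Integrate the $F$-component of the selection in Theorem 3 under $P$ instead of $Q$. With probability at least $1-\delta$,
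$$\operatorname{dist}\big(0,\ \mathbb E_PF(\hat w,Z)+N(\hat w)\big)\le CG\sqrt{\frac{d+\log(1/\delta)}n}.$$
This bounds the residual at the output itself, with no continuity or strong monotonicity. The discrete example in Section 5.2 makes the rate optimal for the $\ell_1$ norm.

**Expectation constraints.** Consider minimizing $P\ell_0(\theta)$ subject to $P\ell_j(\theta)\le0$ for $j\le q$, over a compact convex subset of $\mathbb R^p$. Let the losses be finite and convex, and bounded on that set. The saddle operator of the Lagrangian satisfies (M) with $d=p+q$. It has a zero whenever the weighted program has a Slater point. With high probability, the fitted parameter is then exactly feasible and optimal for one distribution within squared Hellinger distance $C(p+q+\log(1/\delta))/n$. Neither the Slater margin nor the size of the multipliers enters.

**Contractions and nonconvex losses.** If the maps $T_z$ are $C^1$ contractions in a common norm, then $\psi=w-T_z(w)$ satisfies (S) with $K=1$. The radius does not depend on the contraction factor. If $\psi$ is the gradient of a polynomial loss of degree at most $p\ge2$, Bézout's theorem gives $K\le(p-1)^d$. Corollary 2 then covers all nondegenerate critical points, without conditions on the coefficients or their tails.

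## 7 Discussion and Conclusion

One randomly weighted root attains the Hellinger modulus at the optimal radius for monotone equations. Finite multiplicity adds only its logarithm. The constants have not been optimized, and computation requires a solver for the weighted equation. The modulus can be infinite when observations have unbounded influence, although Corollary 2 and Theorem 3 remain valid. The results assume access to the sampled maps and do not address a model with one noisy gradient per query.

## A Complete Theory

### A.1 Tools

We use three known results.

- **Area formula.** For a $C^1$ map $F:W\to\mathbb R^d$ and measurable $\theta,\kappa\ge0$,
$$\int_W\theta(w)\,|\det\nabla F(w)|\,\kappa(F(w))\,dw=\int\kappa(v)\sum_{\substack{F(w)=v\\ w\text{ regular}}}\theta(w)\,dv.$$
- **Cube sections [20].** The intersection of $[-1/2,1/2]^m$ with any linear subspace has volume at least one in that subspace.
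- **Marginal densities [21].** If a random vector has independent coordinates with densities at most $\beta$, its orthogonal projection onto any $d$-dimensional subspace has density at most $(C\beta)^d$ almost everywhere.

We also use the following fact twice. The symbol $\circ$ will denote the coordinatewise product.

**Lemma 6.** *Let $V\subset\mathbb R^T$ be a subspace of codimension at most $p$. For all but at most $5p$ indices $i\in T$, some $v\in V$ has $v_i=1$ and $\sum_{j\ne i}v_j^2\le1/4$.*

*Proof.* The orthogonal projection $\Pi$ onto $V$ satisfies $\sum_i(1-\Pi_{ii})\le p$. When $\Pi_{ii}\ge4/5$, divide its $i$th column by $\Pi_{ii}$. The result has squared norm $1/\Pi_{ii}\le5/4$. $\square$

### A.2 Deleting coordinates while preserving a polynomial

Let $A\in\mathbb R^{d\times m}$. For $B\subset[m]$ whose columns $A_B$ have rank $d$, let $\mathcal C_B=\{y\in\mathbb R_+^B:Ay=0\}$. Let $\sigma_B$ be Euclidean volume on $\ker A\cap\mathbb R^B$, divided by $\sqrt{\det A_BA_B^\top}$.

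**Lemma 7.** *Let $m\ge2500d$, and let $F\subset[m]$ index at most $3d$ columns that span $\mathbb R^d$. Suppose $\ker A$ contains $x\in[0,2]^m$ and $c\in[1/10,2]^m$. For every real homogeneous polynomial $D$ of degree $d$ and every integer $0\le q\le m/2$, some $B\supseteq F$ of size $m-q$ satisfies*
$$|D(x)|\le e^{Cm}\sqrt{\det AA^\top}\int_{\mathcal C_B}|D(y)|e^{-|y|_1}\,\sigma_B(dy).$$

*Proof.* Assume $D(x)\ne0$.

**A sparse complex point.** For $T\subset[m]$, define
$$\Lambda(T)=\max\Big\{|D(\omega)|\prod_j(1-|\omega_j|^2):\ \omega\in\mathbb C^T,\ A\omega=0,\ |\omega|_\infty\le1\Big\}.$$
The point $x/4$ gives $\Lambda([m])\ge e^{-Cm}|D(x)|$. We claim that if $|T|>605d$ and $\Lambda(T)>0$, then $\Lambda(T\setminus\{i\})\ge\Lambda(T)/e$ for some $i$.

Let $\omega$ be a maximizer and put $s_j=1-|\omega_j|^2>0$. Differentiating along the ray through $\omega$ gives $\sum_j|\omega_j|^2/s_j=d/2$. At most $600d$ terms exceed $1/1200$. Apply Lemma 6 to $\{v\in\mathbb R^T:A(s\circ v)=0\}$. It supplies $i$ and $v$ with, in addition, $|\omega_i|^2/s_i\le1/1200$.

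For complex $|t|\le1/4$, let $\omega(t)=\omega+t\,s\circ v$. Then $1-|\omega_j(t)|^2=s_j(1-\eta_j)$, where
$$\eta_j=2\operatorname{Re}(t\bar\omega_jv_j)+|t|^2s_jv_j^2,\qquad |\eta_j|\le\tfrac94|t||v_j|\le\tfrac9{16}.$$
On this range, $\log(1-\eta)\ge-\eta-\eta^2$. Set $\alpha=\sum_j\bar\omega_jv_j$ and
$$f(t)=e^{-2t\alpha}\,D(\omega(t))/D(\omega).$$
Since $|v|^2\le5/4$, the objective at the feasible point $\omega(t)$ is at least
$$\Lambda(T)\,|f(t)|\,e^{-8|t|^2}.\tag{3}$$
Maximality gives $|f|\le2$ on $|t|\le1/4$. The function $f$ is holomorphic with $f(0)=1$, so the Schwarz lemma gives $|f(t)-1|\le12|t|$.

At $t_0=-\omega_i/s_i$, coordinate $i$ vanishes. Since $1/s_i=1+|\omega_i|^2/s_i\le2$, we have $|t_0|^2\le1/600$. Thus $|f(t_0)|\ge1/2$, and (3) proves the claim.

Iteration yields $\omega$, supported on a set $B_1$ of size at most $605d$, with
$$A\omega=0,\qquad |\omega|_\infty\le1,\qquad |D(\omega)|\ge e^{-Cm}|D(x)|.\tag{4}$$

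**A sparse nonnegative point.** Minimize $|y|_1$ subject to $y\ge0$, $Ay=0$ and $y=c$ on $B_1$. A basic optimal solution $c'$ has at most $d$ nonzero coordinates outside $B_1$, and $|c'|_1\le2m$. Put $F'=F\cup\operatorname{supp}c'$. Then $B_1\subset F'$ and $|F'|\le609d$.

**A face of large volume.** Start from $T=[m]$ and $y=c$. We delete $q$ indices while keeping $y$ positive on $T$, with $Ay=0$ and $|y|_1\le2m$. At each step, apply Lemma 6 to
$$\Big\{v\in\mathbb R^T:\ A(y\circ v)=0,\ \sum_jy_jv_j=0,\ \sum_jv_j=0\Big\}.$$
It excludes at most $15d$ indices. At most $m/4$ indices have $y_i>8$, and $|T|>m/2>m/4+624d$. We can therefore choose $i\notin F'$ with $y_i\le8$, together with its vector $v$.

Replace $y$ by $y\circ(1-v)$ and delete $i$. The invariants are preserved. Also
$$\sum_{j\ne i}\log(1-v_j)\ge-\sum_{j\ne i}(v_j+v_j^2)\ge\tfrac34,$$
so the product of the retained coordinates falls by at most a factor $8$. The final set $B\supseteq F'$ has $\prod_{j\in B}y_j\ge80^{-m}$.

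Let $\mathcal K=\{y'\in\mathcal C_B:|y'|_1\le4m\}$. It contains the section of the box $\prod_{j\in B}[0,2y_j]$ by $\ker A$, and this section passes through the center of the box. Put $\tilde A=A_B\operatorname{diag}(2y)$. Rescaling the box to a cube and applying [20] gives
$$\sigma_B(\mathcal K)\ge\frac{\prod_{j\in B}2y_j}{\sqrt{\det\tilde A\tilde A^\top}}\ge\frac{e^{-Cm}}{\sqrt{\det AA^\top}}.\tag{5}$$
The second inequality uses Cauchy–Binet and $\prod_{j\in J}2y_j\le e^{4m}$ for every $J\subset B$.

**Returning to a real average.** Let $\mathcal D$ be the symmetric multilinear form of $D$. For $v_1,\dots,v_d\in\mathcal K$, polarization gives
$$|\mathcal D(v_1,\dots,v_d)|=\frac1{d!}\Big|\sum_{J\subset[d]}(-1)^{|J|}D\Big(\sum_{l\in J}v_l\Big)\Big|\le(2e)^d\max_{\mathcal K}|D|,$$
because each partial sum lies in $d\mathcal K$. The vectors $c'$, $c'+\operatorname{Re}\omega/10$ and $c'+\operatorname{Im}\omega/10$ belong to $\mathcal K$. Hence $\omega/10$ is a sum of four points of $\mathcal K$ with coefficients $\pm1,\pm\mathrm i$. It follows that
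$$|D(\omega)|\le(80e)^d\max_{\mathcal K}|D|.\tag{6}$$

Let $y^*$ attain this maximum, and let $Y$ be uniform on $\mathcal K$. For $t\in[1/2,1]$, the law of $y^*+t(Y-y^*)$ is at most $2^m$ times that of $Y$. Interpolate at $t=0$ from the nodes $(d+l)/(2d)$, $0\le l\le d$. The absolute Lagrange coefficients sum to at most $\sum_l(2d)^d/(l!(d-l)!)\le(4e)^d$. Therefore
$$\max_{\mathcal K}|D|\le(4e)^d2^m\,\mathbb E|D(Y)|.\tag{7}$$
Combine (4)–(7) with $e^{-|y|_1}\ge e^{-4m}$ on $\mathcal K$. $\square$

### A.3 Theorem 1 for a perturbed smooth equation

Assume (S) and fix $\epsilon>0$. Let $u$ be independent and uniform on $(1,2)^d$. We first prove (1) for the regular roots of $\Psi(w)+\epsilon u=0$. Let $\kappa(v)=\epsilon^{-d}\mathbf 1\{-v/\epsilon\in(1,2)^d\}$. By the area formula, the left side of (1) equals
$$\int_W\mathbb E\big[\Theta(w)\,|\det\nabla\Psi(w)|\,\kappa(\Psi(w))\big]\,dw.\tag{8}$$

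**Root densities from half of the data.** Put $k=2500d$, and draw independent uniform labels $b_1,\dots,b_n\in[k]$. Throughout, $L$ ranges over subsets of $[k]$ of size $k/2$. Let $(y_j)_{j\in L}$ be independent exponential variables of mean two. Define
$$\Psi_y(w)=\sum_{i:\,b_i\in L}y_{b_i}\xi_i\psi(w,Z_i),\qquad \rho_L(w)=\mathbb E_y\big[|\det\nabla\Psi_y(w)|\,\kappa'(\Psi_y(w))\big],$$
where $\kappa'(v)=\epsilon^{-d}e^{-|v|_1/\epsilon}\mathbf 1\{v\le0\}$ is a probability density. By (S) and the area formula,
$$\int_W\rho_L(w)\,dw\le K.\tag{9}$$

Write $\bar\phi_i=\int_1^2\phi(w,Z_i,\xi)\,d\xi$. We will prove, for every $w$ and every sample, that
$$\mathbb E_\xi\big[\Theta\,|\det\nabla\Psi|\,\kappa(\Psi)\big]\le e^{Cd}\sum_L\mathbb E_{b,\xi}\Big[\rho_L\prod_{i:\,b_i\notin L}\bar\phi_i\Big].\tag{10}$$
The observations in the product do not enter $\rho_L$, and each factor has mean one. Averaging over the sample and using (9) therefore bounds (8) by $e^{Cd}2^kK$, as required.

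**Influential observations.** Fix $w$ and the sample. Put
$$g_i=\psi(w,Z_i),\qquad M_U=\epsilon^2I+\sum_{i\in U}g_ig_i^\top,\qquad M=M_{[n]}.$$
Cauchy–Binet gives $\det M_U=\sum_{H\subset U}\gamma_H$, where $\gamma_H\ge0$ does not depend on $U$ and vanishes for $|H|>d$. Draw $H$ with probability $\gamma_H/\det M$, independently of $b$ and $\xi$. Define
$$T_L=\{i\notin H:b_i\notin L\},\qquad U_L=H\cup T_L,\qquad a_j=\sum_{i\notin H,\ b_i=j}\xi_ig_i.$$

**A favorable assignment.** Fix $\xi$ with $\kappa(\Psi)>0$, and now write $u=-\Psi/\epsilon\in(1,2)^d$. Probabilities in this paragraph concern $(H,b)$.

For each $L$, the indices outside $H$ enter $T_L$ independently with probability one half. Thus $\Pr(U_L=U)\le2^{d-n}\det M_U/\det M$. Also, given $H$, the mean of $\prod_{i\in T_L}\phi_i^{-1}$ is $\prod_{i\notin H}(1+\phi_i)/(2\phi_i)$. Each factor of $\Theta$ is at most two. Hence
$$\mathbb E\frac{\det M}{\det M_{U_L}}\le2^d,\qquad \mathbb E\frac{\Theta}{\prod_{i\in T_L}\phi_i}\le2^d.$$

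Use the norm $\|v\|^2=v^\top M^{-1}v$. The matrix $G=[g_1,\dots,g_n,\epsilon I]$ has $GG^\top=M$. Its columns therefore have total squared norm $d$, and $\|Gv\|\le|v|_2$. Since
$$\sum_{i\notin H}\xi_ig_i=-\sum_{i\in H}\xi_ig_i-\epsilon u,$$
this vector has squared norm at most $8d$. Consequently,
$$\mathbb E\sum_j\|a_j\|^2\le4d+8d/k\le5d.$$
By Markov's inequality and a union bound, with probability at least one half the following hold for all $L$:
$$\det M\le2^{k+d+3}\det M_{U_L},\qquad \Theta\le2^{k+d+3}\prod_{i\in T_L}\phi_i,\qquad \sum_j\|a_j\|^2\le40d.\tag{11}$$

These conditions do not involve the labels of $H$. Given $H$ and the other labels, choose a vertex $\zeta$ of
$$\Big\{\zeta\in[-1,1]^k:\ \sum_j\zeta_ja_j=0,\ \sum_j\zeta_j=0\Big\}.$$
At most $d+1$ of its coordinates differ from $\pm1$. Each of the values $1$ and $-1$ therefore occurs at least $k/2-d-1$ times. With conditional probability at least $3^{-d}$, the labels of $H$ are distinct and satisfy
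$$\zeta_{b_i}=1\ \text{ if }\xi_i>\tfrac32,\qquad \zeta_{b_i}=-1\ \text{ if }\xi_i\le\tfrac32.\tag{12}$$
Let $\mathcal G$ be the event that all these conditions hold. Then $\Pr(\mathcal G)\ge3^{-d}/2$.

**Applying Lemma 7.** Work on $\mathcal G$. Form a matrix $A$ with $m=k+|H|+d$ columns, and vectors $x$ and $c$, as follows. Here $t_j=1+\zeta_j/5$.

| Source | Column of $A$ | Entry of $x$ | Entry of $c$ |
|---|---|---|---|
| $j\notin b(H)$ | $a_j$ | $1$ | $t_j$ |
| $j=b_i$, $i\in H$ | $a_j+g_i$ | $2-\xi_i$ | $2t_j-\xi_i$ |
| $j=b_i$, $i\in H$ | $a_j+2g_i$ | $\xi_i-1$ | $\xi_i-t_j$ |
| $l\in[d]$ | $l$th column of $\epsilon I$ | $u_l$ | $u_l$ |

We have $Ax=\Psi+\epsilon u=0$ and $Ac=Ax+\frac15\sum_j\zeta_ja_j=0$. Clearly $x\in[0,2]^m$, and (12) gives $c\in[1/10,2]^m$. By (11), the columns have total squared norm at most $170d$. The arithmetic–geometric mean inequality then gives $\det AA^\top\le170^d\det M$.

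Each column is the value at $w$ of a map. The map is the corresponding nonnegative combination of the $\psi(\cdot,Z_i)$, or a constant for the last $d$ columns. Let $D(y)$ be the Jacobian determinant at $w$ of the combination of these maps with coefficients $y$. It is homogeneous of degree $d$, and $D(x)=\det\nabla\Psi$.

Apply Lemma 7 with $q=k/2$, and with $F$ indexing the last three rows of the table. The retained blocks form a set $L\supseteq b(H)$ of size $k/2$.

We next express the resulting integral through $\rho_L$. Solving $Ay=0$ for the last $d$ coordinates turns $\sigma_B$ into $\epsilon^{-d}$ times Lebesgue measure in the others. This factor, the sign constraints and the exponential weight on those $d$ coordinates together give $\kappa'$.

For $i\in H$, write its two coefficients as $y_j(2-\xi_i')$ and $y_j(\xi_i'-1)$, with $y_j\ge0$ and $\xi_i'\in[1,2]$. This represents block $j$ with multiplier $y_j$ and a fresh weight $\xi'_i$ for observation $i$. The Jacobian of the substitution is $y_j$, and $y_je^{-y_j}\le e^{-y_j/2}$. The integral in Lemma 7 is therefore at most $2^{k/2}\bar\rho_{L,H}$, where $\bar\rho_{L,H}$ is the average of $\rho_L$ over the weights in $H$.

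Combine this bound with (11), sum over the possible $L$, and divide by $\Pr(\mathcal G)$. For every $\xi$ with $\kappa(\Psi)>0$,
$$\Theta\,|\det\nabla\Psi|\le e^{Cd}\,\mathbb E_{H,b}\sum_{L\supseteq b(H)}\bar\rho_{L,H}\sqrt{\det M_{U_L}}\prod_{i\in T_L}\phi_i.\tag{13}$$

**Integrating the weights.** Fix $H$, $b$ and $L$. The quantity $\bar\rho_{L,H}$ does not depend on the weights in $U_L$. Tilt the law of $\xi_i$ by $\phi_i/\bar\phi_i$ for each $i\in T_L$. The tilted densities are at most three.

Apply [21] to the weights in $U_L$ together with an independent uniform vector on $(1,2)^d$. Their image under $[(g_i)_{i\in U_L},\epsilon I]$ has density at most $e^{Cd}/\sqrt{\det M_{U_L}}$. Thus
$$\mathbb E_{\xi_{U_L}}\Big[\kappa(\Psi)\prod_{i\in T_L}\phi_i\Big]\le\frac{e^{Cd}}{\sqrt{\det M_{U_L}}}\prod_{i\in T_L}\bar\phi_i.\tag{14}$$
This holds for every value of $\sum_{i\notin U_L}\xi_ig_i$. Indeed, the left side is lower semicontinuous in that vector by Fatou's lemma, so the almost-everywhere bound extends everywhere.

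Multiply (13) by $\kappa(\Psi)$, average over $\xi$, and apply (14). The determinants cancel, and $\bar\rho_{L,H}$ averages to $\mathbb E_\xi\rho_L$. For $L\supseteq b(H)$, we have $T_L=\{i:b_i\notin L\}$. After this substitution, dropping the restriction on $L$ removes all dependence on $H$ and proves (10). $\square$

### A.4 Removing the perturbation and smoothness

First let $\chi$ be continuous in $w$. Then $\Theta$ is continuous in $w$ as well.

**Condition (S).** By the inverse function theorem, distinct regular roots of $\Psi$ are limits of distinct regular roots of $\Psi+\epsilon u$ as $\epsilon\to0$. The bound in A.3 does not depend on $\epsilon$. Fatou's lemma proves (1).

**Condition (M).** We use the standard Yosida and Tikhonov approximations. Let $\psi_\lambda(\cdot,z)$ be the Yosida approximation, which is monotone and $1/\lambda$-Lipschitz. Convolve it with a smooth probability density supported in a ball of radius $s$, and add $\tau w$. The resulting maps are smooth and strongly monotone. They satisfy (S) with $K=1$, and their weighted sum has one root, which is regular.

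As $s\to0$, uniform convergence and strong monotonicity show that this root tends to the solution $w'$ of
$$\sum_i\xi_i(v_i'+\tau w')=0,\qquad v_i'=\psi_\lambda(w',Z_i)\in\psi(w'-\lambda v_i',Z_i).$$
Maximality of $\Psi$ supplies $w_\tau$ and $v_i\in\psi(w_\tau,Z_i)$ with $\sum_i\xi_i(v_i+\tau w_\tau)=0$. Sum the inequalities $\langle v_i'-v_i,\ w'-\lambda v_i'-w_\tau\rangle\ge0$ with weights $\xi_i$. This gives
$$\tau\sum_i\xi_i|w'-w_\tau|^2\le\frac\lambda4\sum_i\xi_i|v_i|^2,$$
so $w'\to w_\tau$ as $\lambda\to0$.

If $\Psi$ has a least-norm zero $\hat w$, monotonicity gives $|w_\tau|\le|\hat w|$. The graph of $\Psi$ is closed, so every limit point as $\tau\to0$ is a zero and hence equals $\hat w$. Three applications of Fatou's lemma prove (1).

**Measurable tests.** Let $\nu$ be the expected counting measure of $\mathcal R$. Let $\nu_i$ be that of $\{(w,Z_i,\xi_i):w\in\mathcal R\}$. These measures are finite. Functions continuous in $w$ are dense in $L^1(\nu\otimes\mu+\sum_i\nu_i)$. After clipping to $[1/2,3/2]$ and passing to a subsequence, they approximate any given $\chi$ almost everywhere.

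Their normalizing integrals then converge $\nu$-almost everywhere. Hence the associated products converge at all roots, almost surely. A final application of Fatou's lemma proves Theorem 1. $\square$

### A.5 Failure of unit weights

*Proof of Proposition 5.* Let $P$ be uniform on $\{1,\dots,100n\}$, and put $a_z=(1,(n+1)^{-z})$. For a multiset $S$ of size $n$, let $v_S$ be the unit vector along $\sum_{z\in S}a_z$. Uniqueness of base-$(n+1)$ expansions makes these vectors distinct. Choose $\gamma<1$ larger than every $\langle v_S,v_{S'}\rangle$ with $S\ne S'$. Define
$$\ell(w,z)=-\tfrac14\langle a_z,w\rangle+\max_{S\not\ni z}\big(\langle v_S,w\rangle-\gamma\big)_+ .$$
These losses are convex and $2$-Lipschitz. Let $\psi$ be their subdifferential plus the normal cone of the disc.

On a sample $S$, the linear part of the empirical loss has the unique minimizer $v_S$. The remaining terms are nonnegative and vanish there. Thus $v_S$ is the unique empirical minimizer.

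At $v_S$, the gradient of $\ell(\cdot,z)$ is $-a_z/4+\mathbf 1\{z\notin S\}v_S$, and the normal cone is $\mathbb R_+v_S$. If $v_S$ solves $Q$, taking the inner product with $v_S$ gives $Q(S^c)\le\sqrt2/4$. Since $P(S^c)\ge0.99$, the total variation distance exceeds $0.6$. Therefore $h^2(P,Q)>1/10$. $\square$
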